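# Learning regression functions from non-mixing time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression from one trajectory of a stationary process that forgets its past only in Wasserstein distance, at a rate $\tau(k)\lesssim k^{-a}$. Such a process need not be mixing, and its marginal law may be singular. We determine the minimax rate for every $a>0$ and every Hölder smoothness, both for arbitrary bounded noise and for martingale noise. The upper and lower bounds match up to constants, except at finitely many values of $a$, where they match up to logarithms. Least squares attains them. The rates involve an effective dimension that depends on $a$ and on the ambient dimension, a dependence that does not arise under $\beta$-mixing. As an application, switching autoregressions that contract on average are learned at the rate of independent data, with no logarithmic loss and no regularity of the innovations.

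## 1. Introduction

Forecasting, system identification and reinforcement learning all require fitting a function to a single trajectory. The basic form of this task is to estimate $f_0$ from $n$ consecutive observations of

$$Y_t=f_0(X_t)+\xi_t. \tag{1.1}$$

For independent data, an $s$-smooth function on a $d$-dimensional set can be learned with squared error of order $n^{-2s/(2s+d)}$, and no faster [11, 17, 20].

Most extensions to dependent data assume mixing, and very simple models violate this assumption. The recursion $X_t=(X_{t-1}+e_t)/2$, driven by fair coin flips, is not even strongly mixing [1]. The coefficient $\tau$ of Dedecker and Prieur [6] covers such examples by measuring dependence in Wasserstein distance. Contraction on average is enough to make it decay, geometrically for models with finite memory and often polynomially for models with infinite memory [9].

Existing guarantees for learning under this type of dependence are upper bounds, generally slower than the independent rate. To our knowledge, it has remained open which of these losses are real and what the optimal rate is. We answer both questions for Hölder classes.

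### 1.1. The regression model

The covariates $X_t$ are stationary with values in $[0,1]^p$. Their law $\mu$ is unknown and need not have a density. Its support has box-counting dimension at most $d$, for a real number $d\in[1,p]$. The choice $d=p$ allows every design. The function $f_0$ is $s$-Hölder, and the loss is $\|\hat f-f_0\|^2_{L^2(\mu)}$. We consider two settings:

- **Arbitrary noise.** The pairs $(X_t,Y_t)$ are bounded and $\tau$-dependent, and $f_0(X_t)=\mathbb E[Y_t\mid X_t]$. The errors may be serially correlated, as when a series with long memory is regressed on a few lags.
- **Martingale noise.** The covariates are $\tau$-dependent and the errors are martingale differences.

In both, $\tau(k)\lesssim k^{-a}$. The results are expressed through

$$\kappa=\max\Big\{2,\,1+\frac1a\Big\},\qquad D=\max\Big\{\frac1a,\ d+\frac{1-d/p}{a}\Big\}. \tag{1.2}$$

Note that $D\ge d$, and that $D=\max\{p,1/a\}$ when $d=p$.

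### 1.2. Contributions

We prove that the minimax risk is of order $n^{-\gamma}$, where

$$\gamma=\min\Big\{\frac{2s}{\kappa s+D},\ \frac a{a+1}\Big\}\qquad\text{for arbitrary noise,} \tag{1.3}$$

$$\gamma=\min\Big\{\frac{2s}{2s+d},\ \frac{2s}{D},\ \frac a{a+1}\Big\}\qquad\text{for martingale noise.} \tag{1.4}$$

For given $(s,d,p)$, a logarithmic gap remains at finitely many values of $a$. The formulas have three notable consequences.

First, mixing is not needed for the independent rate. With arbitrary design and arbitrary noise, the risk is of exact order $n^{-2s/(2s+p)}$ when $a>\max\{1,2s/p\}$. Below this threshold it is polynomially larger.

Second, slow forgetting acts as extra dimension. When $a<1/p$, the dimension in (1.3) is $1/a$, which exceeds the number of covariates.

Third, low intrinsic dimension helps less than it does for independent or $\beta$-mixing data. If $d<p$, then $D>d$ for every $a$. For instance, with $s=d=1$ and $a=3$, the exponent (1.3) is $6p/(10p-1)$, whereas the independent exponent is $2/3$ for every $p$.

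The main tool is a decomposition of the empirical process by time lag and by the distance over which an optimal coupling moves an observation. Long moves are rare. Short moves may be frequent, but they only probe the function class on a small cube, where its dimension is small.

### 1.3. Relation to prior work

Under $\beta$-mixing, Berbee's coupling [3] and the blocking method [22] replace the sample by independent blocks. Independent rates under sufficiently fast polynomial mixing were obtained in [2]. Deb and Mukherjee [5] study the trade-off between slow mixing and the complexity of the class. Ziemann and Tu [23] show that, with martingale noise and suitable moment conditions, mixing affects only lower-order terms.

Without mixing, a coupled observation is close to the original but not equal to it, so the Lipschitz constants of the fitted functions enter the analysis. Blanchard and Zadorozhnyi [4] treat kernel methods under a uniform version of $\tau$. Their bounds use an effective sample size, which is smaller than $n$ by a logarithm under geometric decay and by a power of $n$ under polynomial decay. Hang and Steinwart [13] obtain nearly independent rates for geometrically $\mathcal C$-mixing processes. Kengne and Wade [14] analyze neural networks under $\psi$-weak dependence. Halgryn et al. [12] bound the regression risk for geometrically $\tau$-dependent covariates and apply the result to deep Q-learning. For empirical measures of Wasserstein-contracting chains, Kloeckner [15] and Riekert [19] obtain independent rates up to logarithms. None of these works identifies the minimax rate under polynomial $\tau$-dependence.

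Our proofs borrow several classical ideas. Telescoping conditional expectations along increasing lags is standard in martingale approximation [16, 18]. The lower bounds use Assouad's method [21]. Hiding the signal in rare events is familiar from mean estimation with heavy tails [8]. The splitting by transport distance, and the processes that produce the dimension $D$, appear to be new.

### 1.4. Paper organization

Section 2 recalls $\tau$-dependence and defines the estimator. Sections 3 and 4 state the results for the two noise models. Section 5 applies them to switching autoregressions. Section 6 contains the proofs, and Appendix A verifies the approximation properties used there.

## 2. Preliminaries

We write $|\cdot|$ for the maximum norm, $\|g\|$ for the $L^2(\mu)$ norm of a function, and $\|W\|_2=(\mathbb EW^2)^{1/2}$ for a random variable. Constants hidden in $\lesssim$ and $\asymp$ depend only on $s,a,d,p$ and on the constants $A,B$ in the assumptions below.

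A *scale* is a number in $\{1,1/2,1/4,\dots\}$. For a scale $h$, the *$h$-cubes* are the cells of the dyadic partition of $[0,1]^p$ with side $h$.

### 2.1. Weak dependence

**Definition 2.1** ([6]). For a bounded random vector $Z$ and a $\sigma$-algebra $\mathcal G$, let

$$\tau(\mathcal G,Z)=\mathbb E\sup_{\operatorname{Lip}(v)\le1}\big|\mathbb E[v(Z)\mid\mathcal G]-\mathbb Ev(Z)\big|.$$

For a stationary process $(Z_t)_{t\in\mathbb Z}$, put $\mathcal F_t=\sigma(Z_i:i\le t)$ and $\tau(k)=\tau(\mathcal F_0,Z_k)$.

We use the coupling theorem of [6, 7]: on a suitable extension of the probability space,

$$\tau(\mathcal G,Z)=\min\big\{\mathbb E|Z-Z'|:\ Z'\text{ has the law of }Z\text{ and is independent of }\mathcal G\big\}. \tag{2.1}$$

A larger coefficient is also common. It is the supremum $\tau_\infty(k)$ of $l^{-1}\tau(\mathcal F_0,(Z_{t_1},\dots,Z_{t_l}))$ over $l\ge1$ and $k\le t_1<\dots<t_l$, where tuples carry the sum of the norms. Our upper bounds need only $\tau$, and our lower bounds hold under the same restriction on $\tau_\infty$. The two definitions therefore give the same rates.

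### 2.2. Hölder classes and least squares

Fix $s>0$ and let $\ell=\lceil s\rceil-1$. The class $\mathcal H$ consists of the functions on $[0,1]^p$ whose partial derivatives of order at most $\ell$ are bounded by 1, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant 1.

Let $f_z$ be the Taylor polynomial of degree $\ell$ of $f$ at $z$. For a scale $h$, define

$$T_hf(x)=\sum_{z\in h\mathbb Z^p\cap[0,1]^p}f_z(x)\prod_{i=1}^p\Big(1-\frac{|x_i-z_i|}h\Big)_+ .$$

Set $T_2=0$ and $\Delta_h=T_h-T_{2h}$. The function $T_hf$ is continuous, and on each $h$-cube it is a polynomial of degree at most $\ell+1$ in each variable. For $f\in\mathcal H$ (see Appendix A),

$$\|f-T_hf\|_\infty+\|\Delta_hf\|_\infty\lesssim h^s,\qquad \operatorname{Lip}(\Delta_hf)\lesssim h^{s-1},\qquad \operatorname{Lip}(T_hf)\lesssim h^{\min\{s,1\}-1}. \tag{2.2}$$

Given an exponent $\gamma$, put $\varepsilon=n^{-\gamma/2}$, and let $h_n$ be the smallest scale with $h_n^s\ge\varepsilon$. The estimator is any measurable choice of

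$$\hat f_n\in\operatorname*{Argmin}_{u\in T_{h_n}\mathcal H}\ \frac1n\sum_{t=1}^n\big(Y_t-u(X_t)\big)^2. \tag{2.3}$$

The set $T_{h_n}\mathcal H$ is convex, compact and finite-dimensional. It depends neither on $\mu$ nor on its support.

## 3. Estimation of the regression function: Arbitrary noise

Fix $A\ge1$ and $B>0$. We make the following assumptions.

- **(A.1)** The process $(X_t)$ is stationary. For each scale $h$, the support of its marginal law $\mu$ meets at most $Ah^{-d}$ of the $h$-cubes.
- **(A.2)** The process $Z_t=(X_t,Y_t)$ is stationary, $|Y_t|\le1$, and $\mathbb E[Y_t\mid X_t]=f_0(X_t)$ for some $f_0\in\mathcal H$.
- **(A.3)** The coefficients of $(Z_t)$ satisfy $\tau(k)\le Bk^{-a}$ for $k\ge1$.

We call the parameters *critical* if $a\in\{1,1/p\}$, or if two entries of the minimum defining $\gamma$ coincide. Put $\Lambda_n=\log^6(en)$ for critical parameters and $\Lambda_n=1$ otherwise.

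**Theorem 3.1.** *Let $\gamma$ be given by (1.3).*

*(i) Under (A.1)–(A.3), the estimator (2.3) satisfies $\mathbb E\|\hat f_n-f_0\|^2\lesssim\Lambda_n n^{-\gamma}$.*

*(ii) For every estimator $\tilde f_n$, there is a process satisfying (A.1)–(A.3), with $\tau_\infty$ in place of $\tau$, for which $\mathbb E\|\tilde f_n-f_0\|^2\gtrsim n^{-\gamma}$.*

Taking $d=p$ gives the following.

**Corollary 3.1.** *Assume (A.2) and (A.3) with $a>\max\{1,2s/p\}$. Then, for every design, $\mathbb E\|\hat f_n-f_0\|^2\lesssim n^{-2s/(2s+p)}$. If $a<\max\{1,2s/p\}$, no estimator attains this rate uniformly over the class.*

**Remark 3.1.**

1. The excess $D-d$ is due to the absence of mixing. If the $\beta$-mixing coefficients are $O(k^{-a})$, then the upper bounds here and in Theorem 4.1 hold with $d$ in place of $D$ (see Remark 6.1).
2. The ambient dimension matters only through the local crowding of the support. For a design on a fixed compact smooth submanifold of dimension $d$, the upper bounds hold with $D=\max\{d,1/a\}$ (see again Remark 6.1).
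3. The choice of $h_n$ uses $\gamma$. We do not address adaptation, nor the exact logarithmic factor at critical parameters.

## 4. Estimation of the regression function: Martingale noise

We keep (A.1) and replace the other two assumptions.

- **(B.1)** Model (1.1) holds with $f_0\in\mathcal H$. Given $(X_i)_{i\le t}$ and $(\xi_i)_{i<t}$, the error $\xi_t$ has mean zero and variance at most 1.
- **(B.2)** The coefficients of $(X_t)$ satisfy $\tau(k)\le Bk^{-a}$ for $k\ge1$.

The responses may now be unbounded. Criticality and $\Lambda_n$ are defined as before, with reference to (1.4).

**Theorem 4.1.** *Let $\gamma$ be given by (1.4).*

*(i) Under (A.1), (B.1) and (B.2), the estimator (2.3) satisfies $\mathbb E\|\hat f_n-f_0\|^2\lesssim\Lambda_n n^{-\gamma}$.*

*(ii) For every estimator $\tilde f_n$, there is a process satisfying these assumptions, with $\tau_\infty$ in place of $\tau$, for which $\mathbb E\|\tilde f_n-f_0\|^2\gtrsim n^{-\gamma}$.*

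**Remark 4.1.** The first exponent in (1.4) is the cost of the noise, and dependence does not affect it. The other two are costs of incomplete exploration, and they persist when $\xi_t=0$. The exponent $a/(a+1)$ comes from missing a distant region of small mass. The exponent $2s/D$ comes from moving slowly among nearby points. For $d=p$, the exponent equals the independent one exactly when $a\ge\max\{2s/p,\,1/(2s+p)\}$.

## 5. Learning switching autoregressions

Consider the mixture of autoregressive experts

$$U_t=f_{J_t}(X_t)+g_{J_t}(X_t)e_t,\qquad X_t=(U_{t-1},\dots,U_{t-p}). \tag{5.1}$$

The regimes $J_t$ are iid on a finite set, with probabilities $w_j$, and need not be observed. The innovations $e_t$ are iid, centered and independent of the regimes. Suppose that $f_j$ and $g_j$ are Lipschitz in their $i$-th argument with constants $a_{ji}$ and $b_{ji}$, and that

$$c=\sum_jw_j\sum_{i=1}^p\big(a_{ji}+b_{ji}\,\mathbb E|e_0|\big)<1 .$$

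By Gómez García, Fadili and Chesneau [10, Corollary 3.1], which builds on [9], equation (5.1) then has a causal stationary solution with $\tau_\infty(k)=O(c^{k/p})$.

**Corollary 5.1.** *Suppose that this solution takes values in $[0,1]$, and that the best predictor $f_0=\sum_jw_jf_j$ belongs to $\mathcal H$. Then the estimator (2.3), with $Y_t=U_t$ and $\gamma=2s/(2s+p)$, satisfies $\mathbb E\|\hat f_n-f_0\|^2=O(n^{-2s/(2s+p)})$.*

The innovations may be discrete, the invariant law may be singular, and individual experts may be expanding.

## 6. Proofs

Sections 6.1–6.4 prove the upper bounds. There, $Z_t=(X_t,Y_t)$ for Theorem 3.1 and $Z_t=X_t$ for Theorem 4.1. We write $P$ for the law of $Z_t$ and $P_n$ for the empirical measure.

The index $h$ runs over the scales in $[h_n,1]$. The index $k$ runs over $\{1,2,4,\dots,k_n\}$, where $k_n$ is the first power of two that is at least $n$. We have $h_n^s\asymp\varepsilon$. Since $\gamma\le2s/D$ in both theorems,

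$$x_h:=\frac1{nh^D}\le1 .$$

We write the argument for non-critical parameters. Non-criticality is used only to sum geometric series. At critical parameters, each sum has $O(\log^3(en))$ terms, and each term obeys the bound claimed for the sum. The resulting bounds are squared at most once, which gives the factor $\Lambda_n$.

### 6.1. A decomposition by lag and by transport distance

Let $\mathcal G_{t,k}=\mathcal F_{t-k+1}$ for $k\le k_n$, and let $\mathcal G_{t,2k_n}$ be trivial. By (2.1), there are variables $Z'_{t,k}$ with law $P$, independent of $\mathcal G_{t,k}$, such that $\mathbb E|Z_t-Z'_{t,k}|\lesssim k^{-a}$. For $k=1$ this uses only boundedness.

Using regular conditional laws, define random probability measures on pairs $(z,z')$ by

$$\nu_k=\frac1n\sum_{t=1}^n\operatorname{Law}\big(Z_t,Z'_{t,k}\mid\mathcal G_{t,k}\big),\qquad \nu_k^+=\frac1n\sum_{t=1}^n\operatorname{Law}\big(Z_t,Z'_{t,k}\mid\mathcal G_{t,2k}\big).$$

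They have the same mean $\bar\nu_k$, and both have second marginal $P$. Denote their first marginals by $P^{(k)}$ and $P^{(2k)}$. This notation is consistent, with $P^{(1)}=P_n$ and $P^{(2k_n)}=P$. Writing $\nabla v(z,z')=v(z)-v(z')$, we obtain

$$(P_n-P)v=\sum_kS_k(v),\qquad S_k(v)=(P^{(k)}-P^{(2k)})v=(\nu_k-\nu_k^+)(\nabla v). \tag{6.1}$$

We next split the pairs according to $\delta=|z-z'|$. Let $\rho_h$ be the largest scale not exceeding $h^{1-d/p}$. For a given $h$, the index $\rho$ runs over $\{h,2h,\dots,\rho_h\}$. Let

$$I_{\rho,h}=\{\rho/2<\delta\le\rho\},$$

where the lower restriction is dropped if $\rho=h$ and the upper one is dropped if $\rho=\rho_h$. These sets partition the pairs. Define

$$S_{k,\rho,h}(v)=(\nu_k-\nu_k^+)\big(\mathbf 1_{I_{\rho,h}}\nabla v\big),\qquad \|v\|_{k,\rho,h}^2=\bar\nu_k\big(\mathbf 1_{I_{\rho,h}}(\nabla v)^2\big),$$

so that $S_k=\sum_\rho S_{k,\rho,h}$ for every $h$. We also put

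$$\eta_h=\min\{1,\delta/h\},\qquad m=(\rho/h)^p,\qquad \pi=\pi(k,\rho)=\min\{1,k^{-a}/\rho\}.$$

The bound $\eta_h\le\delta/h$ for $\rho=h$, and Markov's inequality for $\rho>h$, give

$$\bar\nu_k\big(\mathbf 1_{I_{\rho,h}}\eta_h\big)\lesssim\pi. \tag{6.2}$$

In particular, $H_{k,\rho,h}:=(\nu_k+\nu_k^+)(\mathbf 1_{I_{\rho,h}}\eta_h)$ has expectation $\lesssim\pi$.

Let $V_h$ be the space of functions $u_0(x)+yu_1(x)$, where $u_0$ and $u_1$ are polynomials of degree at most $2\ell+2$ in each variable on each $h$-cube. When $Z_t=X_t$ we omit $u_1$. Note that $V_{2h}\subset V_h$.

**Lemma 6.1.** *There are random variables $\Xi_{k,\rho,h}\ge0$ with $\mathbb E\,\Xi_{k,\rho,h}^2\lesssim km/n$ such that, almost surely,*

$$|S_{k,\rho,h}(v)|\le\Xi_{k,\rho,h}\,\|v\|_{k,\rho,h}\qquad\text{for all }v\in V_h.$$

*Proof.* If $\rho<\rho_h$, let $Q$ run over the $\rho$-cubes. If $\rho=\rho_h$, let $Q$ be the whole cube $[0,1]^p$. Put $I_Q=I_{\rho,h}\cap\{x'\in Q\}$ and

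$$S_Q(v)=(\nu_k-\nu_k^+)(\mathbf 1_{I_Q}\nabla v),\qquad q_Q(v)=\bar\nu_k\big(\mathbf 1_{I_Q}(\nabla v)^2\big).$$

The quadratic form $q_Q$ has rank $\lesssim m$ on $V_h$. Indeed, if $\rho<\rho_h$, it involves only points within distance $\rho$ of $Q$. If $\rho=\rho_h$, assumption (A.1) bounds the rank by a multiple of $h^{-d}\asymp m$.

Fix $v$, and let $\zeta_t=(\mathbf 1_{I_Q}\nabla v)(Z_t,Z'_{t,k})$. Since $Z'_{t,k}$ is independent of $\mathcal G_{t,k}$, the conditional Cauchy–Schwarz inequality gives

$$\mathbb E[\zeta_t\mid\mathcal G_{t,k}]^2\le\mu(Q)\,\mathbb E[\zeta_t^2\mid\mathcal G_{t,k}].$$

Now $nS_Q(v)$ is the sum over $t$ of $\mathbb E[\zeta_t\mid\mathcal G_{t,k}]-\mathbb E[\zeta_t\mid\mathcal G_{t,2k}]$. Each term has second moment at most $\mu(Q)\mathbb E\zeta_t^2$. The terms with indices $t'\le t-k$ and $t$ are orthogonal, because $\mathcal G_{t',k}\subset\mathcal G_{t,2k}$. (For $k=k_n$ there are no such indices.) Hence

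$$\mathbb E\,S_Q(v)^2\le\frac{2k}n\,\mu(Q)\,q_Q(v).$$

In particular, $S_Q$ vanishes almost surely on the kernel of $q_Q$. Choose a basis $(e_i)$ of $V_h$ modulo this kernel that is orthonormal for $q_Q$, and put $\Xi_Q^2=\sum_iS_Q(e_i)^2$. Then $|S_Q(v)|\le\Xi_Q\,q_Q(v)^{1/2}$ for all $v\in V_h$, and $\mathbb E\,\Xi_Q^2\lesssim\mu(Q)\,km/n$.

Take $\Xi_{k,\rho,h}^2=\sum_Q\Xi_Q^2$. The Cauchy–Schwarz inequality in $Q$ and the identity $\sum_Q\mu(Q)=1$ finish the proof. ∎

### 6.2. Summation over lags and distances

For a triple $(k,\rho,h)$, put $u=\min\{(km/n)^{1/2},\pi^{1/2}\}$.

**Lemma 6.2.** *For each $h$,*

$$\sum_{k,\rho}u\lesssim x_h^{a/(2a+2)},\qquad\text{and, if }a\le1,\qquad\sum_{k,\rho}\pi^{1/2}u\lesssim x_h^{a/(a+1)}.$$

*Proof.* Let $x=m\rho^{-1/a}/n$ and $j=k\rho^{1/a}$. Then $km/n=xj$ and $\pi\le j^{-a}$, so

$$u\le\min\{(xj)^{1/2},\,j^{-a/2}\},\qquad \pi^{1/2}u\le\min\{x^{1/2}j^{(1-a)/2},\,j^{-a}\}.$$

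Both bounds peak at $j=x^{-1/(a+1)}$ and decay geometrically on either side. The sums over $k$ are thus $\lesssim x^{a/(2a+2)}$ and $\lesssim x^{a/(a+1)}$ respectively.

Finally, $x=\rho^{p-1/a}h^{-p}/n$ is geometric in $\rho$. Its maximum is attained at $\rho=\rho_h$ if $ap\ge1$ and at $\rho=h$ otherwise. By (1.2), this maximum is $\asymp x_h$. ∎

When $a>1$, the risk can be smaller than $n^{-1/2}$, so the coarse scales must be localized. Let $\sigma=s$ for Theorem 3.1 and $\sigma=2s$ for Theorem 4.1. Define

$$\omega_{k,h}=h^\sigma\sum_\rho(m\pi)^{1/2}.$$

Let $h(k)$ be the smallest $h$ with $\omega_{k,h}>\varepsilon h^{-d/2}$, and let $h(k)=2$ if there is none.

**Lemma 6.3.** *Let $a>1$.*

*(i) We have $\sum_k\sum_{h<h(k)}(k/n)^{1/2}\omega_{k,h}\lesssim\varepsilon^2$.*

*(ii) There is a random variable $W_0$ with $\|W_0\|_2\lesssim\varepsilon^2$ for which the following holds almost surely. Suppose that $g\in L^2(\mu)$ and functions $v_h\in V_h$ satisfy*

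$$\Big\|\sum_hv_h\Big\|_{L^2(P)}\lesssim\|g\|,\qquad|\nabla v_h|\lesssim h^\sigma\eta_h+h^s\big(|g(x)|+|g(x')|\big). \tag{6.3}$$

*Then*

$$\sum_k\Big|S_k\Big(\sum_{h\ge h(k)}v_h\Big)\Big|\lesssim\Big(1+\frac{\|g\|}\varepsilon\Big)W_0 .$$

*Proof.* (i) We prove the stronger estimate

$$b:=\sum_{k,h}(k/n)^{1/2}\min\{\varepsilon h^{-d/2},\omega_{k,h}\}\lesssim\varepsilon^2. \tag{6.4}$$

Fix $h$, and write $j=k\rho_h^{1/a}$ and $\rho=2^{-i}\rho_h$. Then $m\le2^{-i}h^{-d}$ and $\pi=\min\{1,2^ij^{-a}\}$. Therefore

$$\omega_{k,h}\le h^{\sigma-d/2}\sum_{0\le i\le\log_2(1/h)}\min\{2^{-i},j^{-a}\}^{1/2}\lesssim h^{\sigma-d/2}\min\{1,j^{-a/2}\}\big(1+\min\{\log\tfrac1h,\log_+j\}\big).$$

Also $kh^{-d}/n\lesssim jx_h$. Since $a>1$, the quantity $j^{1/2}\min\{\varepsilon,h^\sigma,h^\sigma j^{-a/2}\}$ decays geometrically on both sides of $j_*=\max\{1,(h^\sigma/\varepsilon)^{2/a}\}$. Moreover, $\log j_*\lesssim1+\log(h/h_n)$. Summing over $k$ gives $b\lesssim\sum_h\lambda_h\,e(h)$, where

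$$\lambda_h=1+\min\Big\{\log\frac1h,\ \log\frac h{h_n}\Big\},\qquad e(h)=x_h^{1/2}\min\{h^\sigma,\ \varepsilon^{1-1/a}h^{\sigma/a}\}.$$

In both theorems, $e(1)\le\varepsilon^2$ because $\gamma\le a/(a+1)$.

For Theorem 3.1, $e(h)$ is a multiple of $h^{s/a-D/2}$, and this exponent is nonzero for non-critical parameters. Since $nh_n^{2s+D}\ge1$, we have $e(h_n)\lesssim\varepsilon^2$. Thus $e(h)$ decays geometrically away from one endpoint, and this decay absorbs $\lambda_h$.

For Theorem 4.1, $e$ is a power function on each side of $h_*=\varepsilon^{1/(2s)}$, and $e(h_n)\le h_n^{2s}\lesssim\varepsilon^2$. As $a>1$ and $d\ge1$, we have $D<2d$. Put $c=d-D/2>0$. From $n^{-1/2}\le\varepsilon^{1+d/(2s)}$ we get

$$e(h_*)=n^{-1/2}\varepsilon^{1-D/(4s)}\le\varepsilon^2h_*^{\,c}.$$

Since $h_n\asymp h_*^2$, interpolation gives $e(h)\lesssim\varepsilon^2\big(h^c+(h_n/h)^c\big)$. This proves (6.4) in both cases.

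(ii) Fix $k$ with $h_0:=h(k)\le1$. The other lags contribute zero. The function $w=\sum_{h\ge h_0}v_h$ lies in $V_{h_0}$ and equals $\sum_hv_h-\sum_{h<h_0}v_h$. For $h<h_0$,

$$\bar\nu_k\big(\mathbf 1_{I_{\rho,h_0}}\eta_h^2\big)\lesssim\pi(k,\rho h/h_0).$$

For $\rho=h_0$ this follows from $\eta_h^2\le\min\{1,\delta/h\}$. For $\rho>h_0$ it follows from Markov's inequality and the monotonicity of $\pi$. So (6.3) and Lemma 6.1 give

$$|S_k(w)|\lesssim\sum_\rho\Xi_{k,\rho,h_0}\Big(\|g\|+\sum_{h<h_0}h^\sigma\,\pi(k,\rho h/h_0)^{1/2}\Big).$$

Let $W_0$ be the sum over $k$ of the right-hand side, with $\varepsilon$ in place of $\|g\|$. The map $\rho\mapsto\rho h/h_0$ preserves $m$. It sends indices for $h_0$ to indices for $h$, because $\rho_h/h\ge\rho_{h_0}/h_0$. Also $\sum_\rho m^{1/2}\lesssim h_0^{-d/2}$. Hence the $k$-th term of $W_0$ has $L^2$ norm at most a multiple of

$$(k/n)^{1/2}\Big(\varepsilon h_0^{-d/2}+\sum_{h<h_0}\omega_{k,h}\Big).$$

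By the definition of $h(k)$, it follows that $\|W_0\|_2\lesssim b\lesssim\varepsilon^2$. ∎

### 6.3. Proof of Theorem 3.1(i)

Write $\hat f_n=T_{h_n}f$ with $f\in\mathcal H$. Put $g=T_{h_n}(f-f_0)$ and $r=\|g\|$. By (2.2), it suffices to prove $\mathbb Er^2\lesssim\varepsilon^2$. Let

$$L_h=(y-T_hf)^2-(y-T_hf_0)^2\in V_h,\qquad v_h=L_h-L_{2h}.$$

By the definition of the estimator, $P_nL_{h_n}\le0$. By (A.2), $PL_{h_n}=\|\hat f_n-f_0\|^2-\|T_{h_n}f_0-f_0\|^2$. Together with (6.1), these give

$$r^2\lesssim\varepsilon^2+\sum_k|S_k(L_{h_n})|. \tag{6.5}$$

We have $L_{h_n}=\sum_hv_h$ and $|L_{h_n}|\lesssim|g|$. Moreover,

$$v_h=\Delta_hf\,(T_hf+T_{2h}f-2y)-\Delta_hf_0\,(T_hf_0+T_{2h}f_0-2y).$$

By (2.2), $\|v_h\|_\infty\lesssim h^s$ and $\operatorname{Lip}(v_h)\lesssim h^{s-1}$, so $|\nabla v_h|\lesssim h^s\eta_h$. Lemma 6.1, (6.2) and the definition of $H_{k,\rho,h}$ yield, uniformly in $f$,

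$$|S_{k,\rho,h}(v_h)|\lesssim h^s\min\big\{\Xi_{k,\rho,h}\,\pi^{1/2},\ H_{k,\rho,h}\big\}. \tag{6.6}$$

*Case $a\le1$.* The right-hand side of (6.6) has expectation $\lesssim h^s\pi^{1/2}u$. By Lemma 6.2,

$$\mathbb Er^2\lesssim\varepsilon^2+\sum_hh^s(nh^D)^{-1/\kappa}.$$

This series is geometric, with ratio different from 1 for non-critical parameters. Its term at $h=1$ is $n^{-a/(a+1)}\le\varepsilon^2$. Its term at $h=h_n$ is at most $h_n^{2s}\lesssim\varepsilon^2$, because $nh_n^{\kappa s+D}\ge1$.

*Case $a>1$.* Apply Lemma 6.3(ii) to the scales $h\ge h(k)$. For the remaining scales, use the first bound in (6.6) and Lemma 6.3(i). Then (6.5) becomes

$$r^2\lesssim\varepsilon^2+(1+r/\varepsilon)W,\qquad\|W\|_2\lesssim\varepsilon^2.$$

Hence $r^2\lesssim\varepsilon^2+W+W^2/\varepsilon^2$, and taking expectations completes the proof. ∎

### 6.4. Proof of Theorem 4.1(i)

Define $f$, $g$ and $r$ as in Section 6.3. Comparing the empirical losses of $\hat f_n$ and $T_{h_n}f_0$, and using (2.2), gives

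$$P_ng^2\lesssim\varepsilon^2+\Big|\frac1n\sum_t\xi_tg(X_t)\Big|.$$

By (B.1), $\mathbb E\big(n^{-1}\sum_t\xi_tv(X_t)\big)^2\le\|v\|^2/n$ for each fixed $v$. Expand $g$ in an orthonormal basis of the image of $V_{h_n}$ in $L^2(\mu)$. The noise term is then at most $\Xi r$, where $\mathbb E\,\Xi^2\lesssim h_n^{-d}/n\lesssim\varepsilon^2$. Therefore

$$r^2\lesssim\varepsilon^2+\Xi r+\Sigma,\qquad\Sigma:=\sum_k|S_k(g^2)|. \tag{6.7}$$

Let $R^2$ be the largest of the numbers $P^{(1)}g^2,P^{(2)}g^2,P^{(4)}g^2,\dots,P^{(2k_n)}g^2$. By (6.1),

$$r^2\le R^2\le r^2+\Sigma. \tag{6.8}$$

*Step 1: the increments of $g^2$.* Put $\varphi=f-f_0$, $G_h=T_h\varphi+T_{2h}\varphi$ and $v_h=G_h\,\Delta_h\varphi\in V_h$. Then $g^2=\sum_hv_h$ and $|G_h|\lesssim|g|+h^s$. We claim that

$$|\nabla v_h|\lesssim h^s\eta_h\big(|g(x)|+|g(x')|+h^s\big)+\mathbf 1_{\{s>1,\ \delta\le h\}}\,h^s|\nabla g|. \tag{6.9}$$

For $\delta>h$, bound the two values of $v_h$ separately. For $\delta\le h$, use

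$$|\nabla v_h|\le|G_h(x)|\,|\nabla\Delta_h\varphi|+|\Delta_h\varphi(x')|\,|\nabla G_h|.$$

If $s\le1$, then $\operatorname{Lip}(G_h)\lesssim h^{s-1}$. If $s>1$, summing the finer increments gives $\operatorname{Lip}(G_h-2g)\lesssim h^{s-1}$. This proves (6.9). In particular, (6.3) holds with $\sigma=2s$.

*Step 2: one triple.* If $km/n\le\pi$, we use Lemma 6.1 and obtain

$$|S_{k,\rho,h}(v_h)|\lesssim\Xi_{k,\rho,h}\big(h^sR+h^{2s}\pi^{1/2}\big). \tag{6.10}$$

If $km/n>\pi$, we integrate (6.9) against $\nu_k+\nu_k^+$. Each marginal of these measures integrates $g^2$ to at most $R^2$. For $s>1$ we also have $|\nabla g|\lesssim\delta$. The Cauchy–Schwarz inequality gives

$$|S_{k,\rho,h}(v_h)|\lesssim h^sH_{k,\rho,h}^{1/2}R+h^{2s}H_{k,\rho,h}+\mathbf 1_{\{\rho=h\}}\,h^s(\nu_k+\nu_k^+)(\delta). \tag{6.11}$$

In both cases, the coefficient of $R$ has $L^2$ norm $\lesssim h^su$, and the term containing $h^{2s}$ has expectation $\lesssim h^{2s}\pi^{1/2}u$.

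*Step 3: summation.* If $a\le1$, we apply Step 2 to all triples. If $a>1$, we apply it to those with $h<h(k)$ and use Lemma 6.3(ii) for the rest. There are three sums to bound.

- By Lemma 6.2, the coefficients of $R$ have total $L^2$ norm $\lesssim\sum_hh^sx_h^{a/(2a+2)}$. This geometric series has end terms $n^{-a/(2a+2)}\le\varepsilon$ and at most $h_n^s\lesssim\varepsilon$. Its sum is $\lesssim\varepsilon$.
- The terms containing $h^{2s}$ have total expectation $\lesssim\varepsilon^2$. For $a>1$ this is Lemma 6.3(i). For $a\le1$, Lemma 6.2 bounds it by the sum of the squares of the terms in the preceding series.
- The last term of (6.11) occurs only when $m=1$ and $k/n>\pi\ge k^{-a}$, which forces $k>n^{1/(a+1)}$. Its total expectation is $\lesssim\sum_hh^s\sum_{k>n^{1/(a+1)}}k^{-a}\lesssim\varepsilon^2$.

Thus $\Sigma\lesssim W_1R+W_2$, with $\|W_1\|_2\lesssim\varepsilon$ and $\mathbb EW_2\lesssim\varepsilon^2$. By (6.8), $R\le r+\Sigma^{1/2}$, so $\Sigma\lesssim W_1r+W_1^2+W_2$. Substituting in (6.7) gives

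$$r^2\lesssim\varepsilon^2+\Xi^2+W_1^2+W_2 .$$

Taking expectations completes the proof. ∎

**Remark 6.1.** If $\beta(k)\lesssim k^{-a}$, Berbee's lemma [3] provides $Z'_{t,k}$ with $\mathbb P(Z_t\ne Z'_{t,k})\lesssim k^{-a}$. Then (6.2) holds with $\pi=k^{-a}$. The factors $\rho^{1/a}$ and $\rho_h^{1/a}$ in Lemmas 6.2 and 6.3 become 1, and $D$ becomes $d$.

Similarly, $p$ enters the exponents only through the rank bound in Lemma 6.1. If the support meets $O((\rho/h)^d)$ of the $h$-cubes inside each $\rho$-cube, the proofs apply with $m=(\rho/h)^d$ and $\rho_h=1$, that is, with $d$ in place of $p$.

### 6.5. Proofs of Theorems 3.1(ii) and 4.1(ii)

The minimax risk is non-increasing in $n$, so we may take $n$ large. All the examples have a hidden regime that changes slowly.

**Regime processes.** Let $\Pi$ be a law on a finite set and let $K\ge1$. Let $(J_t)$ be the stationary chain that, at each step, is redrawn from $\Pi$ with probability $1/K$ and otherwise keeps its value. Put $Z_t=F(J_t,U_t)$, where $(U_t)$ is iid and independent of the chain. The number $N$ of draws from $\Pi$ used by $Z_1,\dots,Z_n$ satisfies $\mathbb EN\le1+n/K$.

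**Lemma 6.4.** *Let $0<\theta\le1$. Suppose that some regime has $\Pi$-probability at least $1-\theta$, and that $|F(j,\cdot)-F(j',\cdot)|\le\rho$ for all $j,j'$. There is $c_1=c_1(a,B)>0$ such that the choice*

$$K=\max\{1,\ c_1(\theta\rho)^{-1/a}\} \tag{6.12}$$

*gives $\tau_\infty(k)\le Bk^{-a}$ for all $k\ge1$.*

*Proof.* Start a second chain from an independent $J_0'\sim\Pi$. For $t\ge1$, use the same redraws and the same $U_t$. The resulting sequence $(Z'_t)_{t\ge1}$ has the law of $(Z_t)_{t\ge1}$ and is independent of $\mathcal F_0$. Moreover, $\mathbb E|Z_t-Z_t'|\le2\theta\rho(1-1/K)^t$. Hence $\tau_\infty(k)\le2\theta\rho(1-1/K)^k$. This vanishes if $K=1$. Otherwise it is at most $2\theta\rho\,(aK/k)^a=2(ac_1)^ak^{-a}$. ∎

**Sites.** Let $h$ be a small scale, and let $\rho$ be a scale with $2h\le\rho\le\rho_h$. The *sites* are the centres of the $h$-cubes in $[0,\rho]^p$. There are $2M=(\rho/h)^p$ of them, which we label $x_{i,e}$ with $1\le i\le M$ and $e=\pm1$.

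The sites satisfy (A.1). For a scale $h'\in[h,\rho]$, they meet $(\rho/h')^p\le h'^{-d}$ cubes, because $\rho\le h'^{\,1-d/p}$. For $h'<h$ they meet $2M\le h^{-d}$ cubes, and for $h'>\rho$ they meet one.

Put $\alpha=c_0h^s$, with $c_0$ a small constant. By placing disjoint smooth bumps at the sites, any assignment of values $\pm\alpha$ extends to a function in $\mathcal H$. Unless stated otherwise, we take $\rho=\rho_h$ if $ap\ge1$ and $\rho=2h$ if $ap<1$. In both cases,

$$M\rho^{-1/a}\asymp h^{-D}. \tag{6.13}$$

**The exponent $a/(a+1)$, in both theorems.** Take two points $x_0,x_1$ at distance $1/2$. Let $X_t=J_t$, with $\Pi(x_1)=\theta=\frac12n^{-a/(a+1)}$ and $\Pi(x_0)=1-\theta$. Let $Y_t=f_0(X_t)$, where $f_0(x_0)=0$ and $f_0(x_1)=\pm c_0$. Assumption (A.1) holds since $d\ge1$. Choose $K$ by (6.12) with $\rho=1$, so that $n\theta/K\lesssim1$.

By Jensen's inequality, the sample misses $x_1$ with probability $\mathbb E(1-\theta)^N\ge(1-\theta)^{1+n/K}\gtrsim1$. On this event the data do not depend on the sign. Averaging over the sign shows that the risk is $\gtrsim\theta$.

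**The exponent $2s/(\kappa s+D)$ in Theorem 3.1.** Let $\epsilon\in\{\pm1\}^M$, and set

$$(\theta,b)=(1,\alpha)\ \text{ if }a>1,\qquad(\theta,b)=(2\alpha,1/2)\ \text{ if }a\le1 .$$

Thus $\theta b=\alpha$. The regimes are $0$ and the pairs $(i,e)$, with

$$\Pi_\epsilon(0)=1-\theta,\qquad\Pi_\epsilon(i,e)=\frac{\theta(1+b\,\epsilon_ie)}{2M}.$$

At each time, draw a fresh uniform label $Y_t\in\{\pm1\}$. In regime 0, let $X_t$ be an independent uniform site. In regime $(i,e)$, let $X_t=x_{i,\,eY_t}$.

Changing the regime leaves the label unchanged and moves the covariate by at most $\rho$. Hence Lemma 6.4 gives (A.3), with $K$ as in (6.12). The marginal law is

$$\mathbb P(X_t=x_{i,e},\,Y_t=y)=\frac{1+\alpha\,\epsilon_i\,e\,y}{4M}.$$

So $\mu$ is uniform on the sites, $f_0(x_{i,e})=\alpha\epsilon_ie$, and (A.2) holds.

The sample depends on $\epsilon$ only through the $N$ draws from $\Pi_\epsilon$. If $\epsilon$ and $\epsilon'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the sample is therefore at most

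$$\mathbb EN\cdot\frac{\theta b}M\log\frac{1+b}{1-b}\le\Big(1+\frac nK\Big)\frac{3\theta b^2}M\lesssim\alpha+\frac{n\,\theta^{1+1/a}b^2}{M\rho^{-1/a}}\lesssim\alpha+nh^{\kappa s+D}. \tag{6.14}$$

The last step uses (6.13) and $\theta^{1+1/a}b^2\asymp\alpha^\kappa$. Choose $h\asymp n^{-1/(\kappa s+D)}$ small enough that the divergence is at most 1.

Give $\epsilon$ the uniform prior. By Pinsker's inequality, every guess of $\epsilon_i$ is wrong with probability at least $(1-2^{-1/2})/2$. This applies to the sign of $\tilde f_n(x_{i,1})$, and each wrong sign contributes at least $\alpha^2/(2M)$ to the loss. The risk is thus $\gtrsim\alpha^2\asymp n^{-2s/(\kappa s+D)}$. This proves Theorem 3.1(ii).

**The exponent $2s/(2s+d)$ in Theorem 4.1.** Use the preceding construction with $(\theta,b)=(1,\alpha)$, $\rho=\rho_h$ and $K=1$. The observations are independent, so (B.1) and (B.2) hold. Since $M\asymp h^{-d}$, the divergence is $\lesssim nh^{2s+d}$. The same argument gives a risk $\gtrsim n^{-2s/(2s+d)}$.

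**The exponent $2s/D$ in Theorem 4.1.** Let $X_t=J_t$, with $\Pi$ uniform on the sites, and choose $K$ by (6.12) with $\theta=1$. Then (B.2) holds. Give $f_0$ independent uniform values $\pm\alpha$ at the sites, and let $\xi_t=0$.

Take $h\asymp n^{-1/D}$. By (6.13), $n/(KM)\lesssim1$. Each site is therefore unvisited with probability at least

$$\Big(1-\frac1{2M}\Big)^{1+n/K}\gtrsim1 .$$

At an unvisited site, the posterior variance of $f_0$ is $\alpha^2$. The risk is thus $\gtrsim\alpha^2\asymp n^{-2s/D}$. This proves Theorem 4.1(ii). ∎

### 6.6. Proofs of Corollaries 3.1 and 5.1

For $d=p$, assumption (A.1) is automatic and $D=\max\{p,1/a\}$. If $a>\max\{1,2s/p\}$, the parameters are non-critical and (1.3) equals $2s/(2s+p)$. If $a<1$, the first entry of (1.3) is strictly smaller than this value. If $a<2s/p$, the second entry is. This proves Corollary 3.1.

In model (5.1), the pair $(J_t,e_t)$ is independent of $X_t$, so $\mathbb E[U_t\mid X_t]=f_0(X_t)$. The vector $Z_k$ consists of $U_{k-p},\dots,U_k$. For $k>p$, its coefficient $\tau(k)$ is therefore at most $p+1$ times the coefficient $\tau_\infty(k-p)$ of $(U_t)$. The latter decays geometrically, so (A.3) holds for every $a$, and Corollary 3.1 applies. ∎

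## Appendix A. Properties of the operators $T_h$

The weights in the definition of $T_h$ are nonnegative, sum to one, and vanish unless $|x-z|\le h$. Taylor's theorem gives $|f(x)-f_z(x)|\lesssim|x-z|^s$. Hence $\|f-T_hf\|_\infty\lesssim h^s$, and so $\|\Delta_hf\|_\infty\lesssim h^s$.

By rescaling and the equivalence of norms in finite dimension, a polynomial of bounded degree has Lipschitz constant on an $h$-cube at most a multiple of $h^{-1}$ times its supremum there. Since $\Delta_hf$ is continuous, this gives $\operatorname{Lip}(\Delta_hf)\lesssim h^{s-1}$.

If $s>1$, summing these bounds over the scales gives $\operatorname{Lip}(T_hf)\lesssim1$. If $s\le1$, then on each $h$-cube $T_hf$ differs from a constant by $O(h^s)$. The same norm comparison gives $\operatorname{Lip}(T_hf)\lesssim h^{s-1}$. This proves (2.2).
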